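# Latent Safety Certificates: How Many Coordinates an Analytic Loop Needs Under Bounded Latent Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier verified on a latent representation transfers to the physical system at the price of two margins, one for model error and one for safety information lost in the encoder. We study how small both can be made with $k$ latent coordinates. The closed loop is fixed, evolves on a compact set, and has its safety function as a barrier. The cost of a design is its model-error margin plus the range of the error with which it reports true safety. If the safety signal is analytic on a time scale $\tau$ and the latent model has one-sided Lipschitz constant $\lambda>0$, the optimal worst-case cost is $\exp(-\sqrt{2\pi\lambda\tau k})$ up to a factor polynomial in $k$. The state dimension does not enter. The rate is attained with zero fiber defect by an affine latent model whose matrix is the same for all such loops. No nonlinear design improves it, even on stable linear plants. Recurrent or discontinuous encoders do not improve it either, provided their normalized initial latent has norm at most $e^k$. If $\lambda\le0$, or if analyticity is dropped, the worst-case cost is at least of order $1/k$.

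## I. Introduction

Latent safety filters check a constraint on a learned representation of the state [1]. Lutkus et al. show that a latent barrier then holds on the plant up to a margin proportional to the latent-model error [2]. Mootz, Nili Ahmadabadi and Akhavian add a second margin, the fiber defect, for the variation of safety among states with the same representation [3]. They give detectability conditions under which the defect is finite. Later work measures the conservatism of a given representation from labeled data [4].

These results evaluate an encoder that has already been chosen. They do not say how small the margins can be made. Either one is easy to remove alone. A constant encoder has an exact model, and an encoder that outputs the safety function has no defect. To reduce both, the representation must hold the safety value, whatever is needed to predict it, whatever is needed to predict that, and so on.

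Existing results on latent dimension concern other quantities. Kvalheim and Sontag use the Borsuk–Ulam theorem to bound the error of reconstructing the state [5], which a certificate need not do. For linear latent models, Sakata et al. prove convergence of spectral residuals as the dictionary grows [6], and Abuduweili et al. bound the projection error under an assumed approximation rate [7]. Nonlinear observers lift a plant to linear dynamics [8], [9], but those dynamics are driven by the measured output, whereas a latent model must close on itself.

We show that, for analytic loops, the worst-case margins are governed by the product of three numbers: the latent dimension $k$, the time scale $\tau$ of the safety signal, and the rate $\lambda$ at which the latent model may separate two latent states. To our knowledge, no matching bounds of this kind were known. With the loop fixed and the cost defined as in Section II, the contributions are these.

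- For $\lambda>0$ there is a stable linear plant with at most $k+2$ states on which every design with a continuous encoder costs at least $k^{-C}e^{-\sqrt{2\pi\lambda\tau k}}$ (Theorem 1).
- The same exponent binds encoders with memory and discontinuities, which lie outside the analysis of [3]. This holds under an exponential bound on the initial latent, even if the design serves only a fraction $2^{-k}$ of a given finite set of initial states (Theorem 2).
- Every analytic loop admits a design with zero defect and cost at most $k^{C}e^{-\sqrt{2\pi\lambda\tau k}}$ (Theorem 3). In the worst case, cost $\varepsilon$ therefore takes $(1+o(1))\log^2(1/\varepsilon)/(2\pi\lambda\tau)$ coordinates (Corollary 1).
- Both hypotheses are needed. For $\lambda\le0$ the worst-case cost is at least $c/k$. For $\lambda>0$ and merely Lipschitz safety signals, it lies between $c/k$ and $C\log^2k/k$ (Propositions 1 and 3).

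The proofs build on classical ideas. Antipodal lower bounds for nonlinear approximation go back to [10], [11]. Blaschke products give the widths of classes of analytic functions [10] and root-exponential limits for approximation on a strip [12]. Theorem 2 compares the entropy of analytic signals [13] with a dimension-times-rate bound of the kind used for estimation entropy [14]. Our encoder is a time-reversed version of the observer map of [8], realized by an all-pass cascade [15]. Kamb et al. observed that convolutional coordinates evolve under a system-independent matrix [16]. What we add is a closure of such coordinates with a prescribed expansion rate and a valid barrier, and a proof that its exponent is optimal among nonlinear designs.

## II. Problem Setup

A *loop* consists of a locally Lipschitz closed-loop field
$$\dot x=F(x)=f\bigl(x,\pi_0(E_0(x))\bigr),\qquad x\in\mathbb R^{n_x},$$
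a compact forward-invariant set $R$, and a $C^1$ safety function $h$ with
$$\dot h:=\partial h\,F\ge-\alpha h\quad\text{on }R,\tag{1}$$
where $\alpha>0$. The $C^1$ map $E_0:\mathbb R^{n_x}\to\mathbb R^{n_0}$ holds what the controller reads. For a $C^1$ state feedback it can be the feedback itself, and $n_0$ is then the number of inputs.

A loop belongs to $\mathcal L_\tau$ if $|\dot h|\le1/\tau$ on $R$. It belongs to $\mathcal A_\tau\subset\mathcal L_\tau$ if every trajectory in $R$ satisfies
$$\Bigl|\frac{d^p}{dt^p}h(x(t))\Bigr|\le\frac{p!}{\tau^p}\qquad\text{for all }p\ge1,\ t\ge0.\tag{2}$$
Every loop lies in some $\mathcal L_\tau$. If $F$ and $h$ are real analytic near $R$, Cauchy's estimates place it in some $\mathcal A_\tau$.

The positive constants $c,C$ may change from line to line. They, and the meaning of "large $k$", depend only on $\alpha,\lambda,\tau,n_0$. Vector norms are Euclidean unless stated otherwise. For $\lambda>0$ we write
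$$\ell_k:=\sqrt{2\pi\lambda\tau k}.$$

### A. Designs, margins and expansion

**Definition 1 (Design and cost).** A *design* of dimension $k$ consists of a $C^1$ encoder $E:\mathbb R^{n_x}\to\mathbb R^k$, a policy $\pi$ with $\pi\circ E=\pi_0\circ E_0$ on $R$, a latent model $f_z$, and a barrier $\phi$ with Lipschitz constant $L>0$ on $E(R)$. Put $g(z)=f_z(z,\pi(z))$ and $\bar\phi=\phi\circ E$. The *model error* and the *gap* are
$$\gamma=\sup_R\|\partial E\,F-g\circ E\|,\qquad G=\sup_R(h-\bar\phi)-\inf_R(h-\bar\phi).$$
The *cost* is $J=\sigma_\gamma+G$, where $\sigma_\gamma=L\gamma/\alpha$. The design is *calibrated* if $\phi$ is $C^1$, $\bar\phi\le h$ on $R$, and $\langle\nabla\phi,g\rangle\ge-\alpha\phi$ on $E(R)$.

We take $L$ to be a Lipschitz constant, as in [2]. The gradient bound of [3] is one whenever it holds on the convex hull of $E(R)$, and in particular for affine barriers.

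The gap is a reference-free form of the second margin. In [3] a reference state $x_z$ is chosen on each fiber $E^{-1}(z)\cap R$, and the defect $\bar D$ is the largest drop of $h$ below $h(x_z)$. Encoders are compared there by the largest variation $V$ of $h$ on a fiber. Since $\bar\phi$ is constant on fibers, $\bar D\le V\le G$. Under exact calibration, $\phi(z)=h(x_z)$, we also have $G\le2V$, and $G=V=\bar D$ if each reference is the safest state of its fiber. Charging $G$ excludes the trivial option of a constant barrier, which pays nothing for model error and reports nothing about the current state.

For a calibrated design, [3, Thm. 1] states that trajectories starting in $\{\bar\phi\ge-\sigma_\gamma\}$ satisfy $h\ge-(\sigma_\gamma+\bar D)$ for all time. Hence $h\ge-J$ along them. Our upper bounds produce calibrated designs, and our lower bounds do not assume calibration.

**Definition 2 (Expansion rate).** A design has *expansion rate* $\lambda\in\mathbb R$ if
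$$\langle z-z',g(z)-g(z')\rangle\le\lambda\|z-z'\|^2\qquad\text{for all }z,z'\in E(R).$$

Every $\lambda$-Lipschitz $g$ qualifies. The condition also allows arbitrarily fast rotation and contraction.

### B. A motivating example

Take a smooth loop in $\mathcal A_\tau$ with constant input, and encode the scaled time derivatives of $h$:
$$z_j=\lambda^{1-j}h^{(j-1)},\qquad g(z)=\lambda(z_2,\dots,z_k,0),\qquad\phi(z)=z_1.$$
This design has expansion rate $\lambda$, gap zero, and $\gamma\le\lambda\,k!/(\lambda\tau)^k$. For $k=2$ the cost tends to zero as $\lambda\to\infty$, because rescaling hides the error in a small coordinate. A lower bound must therefore involve $\lambda$. For fixed $\lambda$, the estimate stops improving near $k=\lambda\tau$ and then diverges, so other coordinates are needed.

A heuristic count suggests how many. Model errors grow like $e^{\lambda t}$, and the content of the signal at frequency $\omega$ has size $e^{-\tau|\omega|}$. At accuracy $e^{-\ell}$ the representation should hold the time–frequency region $\{t\ge0,\ \lambda t+\tau|\omega|\le\ell\}$. One coordinate per area $2\pi$ gives $k=\ell^2/(2\pi\lambda\tau)$. Table I lists what we prove.

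**Table I.** The optimal worst-case cost in each regime.

| Loops | Expansion rate | Cost | Result |
|---|---|---|---|
| $\mathcal A_\tau$ | $\lambda<0$ | at least $\min\{2,-\lambda/\alpha\}$ | Proposition 1 |
| $\mathcal A_\tau$ | $\lambda=0$ | at least $c/k$ | Proposition 1 |
| $\mathcal A_\tau$ | $\lambda>0$ | $e^{-\ell_k+O(\log k)}$ | Theorems 1 and 3 |
| $\mathcal L_\tau$ | $\lambda>0$ | between $c/k$ and $C\log^2k/k$ | Propositions 1 and 3 |

## III. Limits on the Margins

### A. Confused states

Consider two trajectories in $R$ with representations $z(\cdot)$ and $z'(\cdot)$. Then
$$\tfrac{d}{dt}\tfrac12\|z-z'\|^2\le\lambda\|z-z'\|^2+2\gamma\|z-z'\|.$$
The comparison lemma and the definition of $G$ give
$$\|z(t)-z'(t)\|\le e^{\lambda t}\|z(0)-z'(0)\|+2\gamma\int_0^te^{\lambda s}\,ds,\tag{3}$$
$$|h(x(t))-h(x'(t))|\le G+L\|z(t)-z'(t)\|.\tag{4}$$

Our hard loops are *oscillator banks*. They have zero input, state $\xi\in\mathbb C^m\cong\mathbb R^{2m}$, damping $a\ge0$ and distinct frequencies $\omega_j>0$:
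$$\dot\xi_j=(-a+i\omega_j)\xi_j,\qquad h=h_0+\operatorname{Re}\sum_{j=1}^m\xi_j.$$
The set $R$ is a forward-invariant unit ball of some norm, and $h_0$ is large enough for (1). The safety signal from the initial state $\xi$ is $h_0+y_\xi(t)$, where
$$y_\xi(t)=\operatorname{Re}\sum_j\xi_je^{(-a+i\omega_j)t}.$$

**Lemma 1 (Antipodal pair).** If $2m>k$, then for every design of dimension $k$ and expansion rate $\lambda$, some $\xi$ on the boundary of $R$ satisfies
$$2|y_\xi(t)|\le G+2L\gamma\int_0^te^{\lambda s}\,ds\qquad\text{for all }t\ge0.$$

*Proof.* Radial projection is an odd homeomorphism from $S^{2m-1}$ onto the boundary of $R$. Since $2m-1\ge k$, the Borsuk–Ulam theorem gives a boundary point with $E(\xi)=E(-\xi)$. Apply (3) and (4) to the trajectories from $\xi$ and $-\xi$. ∎

**Proposition 1 (Slow regimes).** Let $k\ge1$.

(i) There is a loop in $\mathcal A_\tau$ on which every design of dimension $k$ has $J\ge c/k$ if its expansion rate is $0$, and $J\ge\min\{2,|\lambda|/\alpha\}$ if its expansion rate is $\lambda<0$.

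(ii) For $\lambda>0$ there is a loop in $\mathcal L_\tau$ on which every design of dimension $k$ and expansion rate $\lambda$ has $J\ge c/k$.

*Proof.* Take $m=\lfloor k/2\rfloor+1$, $a=0$, $\omega_j=2\pi j/T$ and $R=\{\xi:\sup_t|y_\xi(t)|\le H\}$. Bernstein's inequality for trigonometric polynomials gives $|y_\xi^{(p)}|\le H(2\pi m/T)^p$. The signal of Lemma 1 reaches modulus $H$ within one period, so
$$2H\le J\max\Bigl\{1,\ 2\alpha\int_0^Te^{\lambda s}\,ds\Bigr\}.$$
For (i), take $H=1$ and $T=2\pi m\tau$. The integral equals $T$ if $\lambda=0$ and is at most $1/|\lambda|$ if $\lambda<0$. For (ii), take $T=1$ and $H=1/(2\pi m\tau)$. ∎

### B. Continuous encoders

From here on $\lambda>0$. One set of frequencies serves for both the hard plant and the optimal latent model. Given $m$, put
$$\Omega=\ell_{2m}/\tau,\qquad\Delta(\omega)=\max\{\Omega-|\omega|,0\},\qquad\theta=\frac{\tau}{2\pi\lambda}.$$
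The density $\theta\Delta$ has total mass $\theta\Omega^2=2m$. Define $2m$ nodes by
$$\int_0^{\omega_j}\theta\Delta(\omega)\,d\omega=j-\tfrac12,\qquad\omega_{-j}=-\omega_j,\qquad j=1,\dots,m.\tag{5}$$
For $\beta>0$ let $q_\beta(\omega)=\beta/(\omega^2+\beta^2)$ and $\Lambda(\beta)=1+\log(1+\Omega/\beta)$. Note that $q_\beta(\omega)=\partial_\beta\log|\beta+i\omega|$.

**Lemma 2 (Node sums).** For every $\beta>0$, every node $\omega_j$ and every real $\omega$,
$$\sum_{l\ne j}q_\beta(\omega_j-\omega_l)\le\frac{\tau}{2\lambda}\bigl(\Delta(\omega_j)+\beta\Lambda(\beta)\bigr),\tag{6}$$
$$\sum_lq_\beta(\omega-\omega_l)\ge\frac{\tau}{2\lambda}\bigl(\Delta(\omega)-\beta\Lambda(\beta)\bigr)-\frac1\beta,\tag{7}$$
where $l$ runs over $\pm1,\dots,\pm m$.

*Proof.* Let $I=\theta\Delta*q_\beta$. The kernel has integral $\pi$, and $|\Delta(\omega-\omega')-\Delta(\omega)|\le\min\{|\omega'|,\Omega\}$. Hence
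$$|I(\omega)-\pi\theta\Delta(\omega)|\le\theta\bigl(\beta\log(1+\Omega^2/\beta^2)+2\beta\bigr)\le\pi\theta\,\beta\Lambda(\beta),$$
and $\pi\theta=\tau/(2\lambda)$. It remains to compare the sums with $I$.

The nodes cut the line into bounded cells of mass $1$ and two end cells of mass $\frac12$. For (6), pair each node $\omega_l\ne\omega_j$ with its adjacent cell on the side facing $\omega_j$. These cells are distinct and have mass $1$. On the cell paired with $\omega_l$ we have $q_\beta(\omega_j-\cdot)\ge q_\beta(\omega_j-\omega_l)$. So the sum is at most $I(\omega_j)$.

For (7), set aside one cell containing $\omega$. It contributes at most $q_\beta(0)=1/\beta$ to $I(\omega)$. Every other cell contributes at most the value of $q_\beta(\omega-\cdot)$ at its endpoint nearer to $\omega$, and these endpoints are distinct nodes. So the sum is at least $I(\omega)-1/\beta$. ∎

The next two theorems use the forward-invariant set
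$$R=\Bigl\{\xi:\sum_{j=1}^me^{\tau(a+\omega_j)}|\xi_j|\le1\Bigr\}.\tag{8}$$
With this set the bank belongs to $\mathcal A_\tau$, because $|-a+i\omega_j|^p\le p!\,\tau^{-p}e^{\tau(a+\omega_j)}$.

**Theorem 1 (Lower bound).** Let $\lambda>0$. For large $k$ there is an exponentially stable linear loop in $\mathcal A_\tau$, with affine $h$ and $n_x\le k+2$, on which every design of dimension $k$ and expansion rate $\lambda$ has
$$J\ge k^{-C}e^{-\ell_k}.$$

*Proof.* Take $m=\lfloor k/2\rfloor+1$, the frequencies (5), $a=1/\Omega$ and the set (8). Lemma 1 gives a boundary point $\xi$ with $|y_\xi(t)|\le CJe^{\lambda t}$. Put $\mu=\lambda+2a$ and $\xi_{-j}=\bar\xi_j$. Then
$$\psi(t):=2y_\xi(t)e^{-(\lambda+a)t}=\sum_l\xi_le^{(-\mu+i\omega_l)t}$$
satisfies $|\psi(t)|\le CJe^{-at}$, so $\|\psi\|_{L^2(0,\infty)}\le CJ\sqrt\Omega$.

Let $d_j$ be the $L^2$ distance from the $j$th exponential to the span of the others. Then $|\xi_j|\,d_j\le\|\psi\|_{L^2}$. The Gram matrix of the exponentials has entries $1/(2\mu-i(\omega_j-\omega_l))$, and $d_j^2$ is a ratio of two Gram determinants. Cauchy's determinant formula gives
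$$d_j=\frac1{\sqrt{2\mu}}\prod_{l\ne j}\frac{|\omega_j-\omega_l|}{|2\mu+i(\omega_j-\omega_l)|}.$$
For $j\ge1$, inequality (6) and $a\Delta\le1$ yield
$$-\log\bigl(\sqrt{2\mu}\,d_j\bigr)=\int_0^{2\mu}\sum_{l\ne j}q_\beta(\omega_j-\omega_l)\,d\beta\le\frac{\tau\mu}{\lambda}\Delta(\omega_j)+C\log\Omega\le\tau(\Omega-\omega_j)+C\log\Omega.$$
Thus $e^{\tau\omega_j}|\xi_j|\le J\,\Omega^Ce^{\tau\Omega}$. Since $\xi$ gives equality in (8),
$$1\le m\,e^{\tau a}J\,\Omega^Ce^{\tau\Omega}.$$
The claim follows from $\tau\Omega\le\ell_{k+2}\le\ell_k+C$. ∎

The matrix of this plant is Hurwitz, so its safety function is safety-detectable in the sense of [3] through every linear encoder. The obstruction arises where all defects are already finite.

*Remark 1.* Feedback of moderate gain does not remove it. Replace $h_0$ by a state $p$ with $\dot p=u$, start from $\{p_0\}\times R$, and allow any policy that is $L_\pi$-Lipschitz on the reachable representations. By (3), the antipodal runs satisfy $|p(t)-p'(t)|\le2L_\pi\gamma e^{\lambda t}/\lambda^2$. The same proof then bounds $G+(L+L_\pi/\lambda)\gamma/\alpha$ below by $k^{-C}e^{-\ell_k}$.

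### C. Recurrent and discontinuous encoders

Theorem 1 rests on continuity and exhibits only one bad pair of states. A counting argument removes both limitations.

**Definition 3 (Trajectory encoder).** A *trajectory encoder* on $X\subseteq R$ assigns to each initial state in $X$ a locally absolutely continuous curve $z:[0,\infty)\to\mathbb R^k$. The assignment need not be continuous or causal. Given $g$ and $\phi$, let $\gamma$ be the essential supremum of $\|\dot z-g(z)\|$ over these runs. Let $G$ be the supremum minus the infimum of $h(x(t))-\phi(z(t))$ over them. The constants $L$ and $\lambda$ refer to the set of visited latent values, and $J=L\gamma/\alpha+G$.

Inequalities (3) and (4) hold as before, from any starting time. We use a theorem of Rogers [17]: for $k\ge9$ and $Q>1$, a ball of radius $Q$ in $\mathbb R^k$ can be covered by at most $C_0k^{5/2}Q^k$ unit balls, where $C_0$ is an absolute constant.

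**Theorem 2 (Lower bound with memory).** Let $\lambda>0$. For large $k$ there are an exponentially stable linear loop in $\mathcal A_\tau$, with affine $h$ and $n_x\le Ck^{5/2}$, and a finite set $X_0\subset R$ with the following property. Let $X\subseteq X_0$ with $|X|\ge2^{-k}|X_0|$. Take any trajectory encoder on $X$, any latent model of expansion rate $\lambda$, and any barrier such that $L\|z(0)\|\le e^k$ on every run. Then
$$J>k^{-4}e^{-\ell_k}.$$

*Proof.* Write $\ell=\ell_k$ and $T=k^2$.

*Many distinct signals.* Take $a=1/T$, $\omega_j=2\pi j/T$, $m=\lfloor(\ell+1)T/(2\pi\tau)\rfloor$ and the set (8). Put
$$d=\frac{e^{-\ell-1-\tau}}{2m}\ge c\,k^{-5/2}e^{-\ell}.$$
Let $X_0$ consist of the states for which the real and imaginary parts of each $\xi_j/d$ are integers of modulus at most $e^{\ell+1-\tau\omega_j}$. Each term in (8) is then at most $1/m$, so $X_0\subset R$. Comparing a sum with an integral,
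$$\log|X_0|\ge2\sum_{j=1}^m(\ell+1-\tau\omega_j)\ge\frac{T(\ell+1)^2}{2\pi\tau}-2(\ell+1).$$
Since $\ell^2/(2\pi\tau)=\lambda k$, for large $k$ we obtain
$$\log|X|\ge T\bigl(\lambda k+c\sqrt k\bigr).\tag{9}$$
For distinct $\xi,\xi'\in X_0$, the $T$-periodic function $e^{at}(y_\xi-y_{\xi'})$ has a Fourier coefficient of modulus at least $d/2$. Therefore
$$\max_{[0,T]}|y_\xi-y_{\xi'}|\ge d/(2e).\tag{10}$$

*Few distinct latent histories.* Suppose $J\le\varepsilon:=k^{-4}e^{-\ell}$. Rescale $z$ so that $L=1$, which changes neither $J$ nor $\lambda$. Put $\eta=2\alpha e^\lambda\varepsilon$ and $\rho=k\eta$. By (3), any two runs satisfy
$$\|z(t)-z'(t)\|\le e^\lambda\|z(n)-z'(n)\|+\eta,\qquad t\in[n,n+1].\tag{11}$$
We build successively finer partitions $\mathcal P_0,\dots,\mathcal P_{T-1}$ of $X$ such that, within each cell of $\mathcal P_n$, the points $z(n)$ lie in a ball of radius $\rho$. The usual volume bound gives a first partition with $|\mathcal P_0|\le(1+2e^k/\rho)^k\le e^{2k^2}$.

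By the minimax theorem, the squared circumradius of finitely many points $z_i$ is
$$\min_{z^\ast}\max_p\sum_ip_i\|z_i-z^\ast\|^2=\max_p\tfrac12\sum_{i,j}p_ip_j\|z_i-z_j\|^2,$$
where $p$ ranges over probability vectors. By (11) and Minkowski's inequality, the points $z(n+1)$ of a cell of $\mathcal P_n$ therefore have circumradius at most
$$e^\lambda\rho+\eta\le e^\lambda(1+1/k)\rho.$$
Rogers' theorem splits the cell into at most $C_0k^{5/2}e^{\lambda k+1}$ cells of $\mathcal P_{n+1}$. Hence
$$\log|\mathcal P_{T-1}|\le T(\lambda k+C\log k).$$

By (9), two distinct states of $X$ share a cell of $\mathcal P_{T-1}$. Their latents are within $2\rho$ at the times $0,\dots,T-1$. By (11) and (4), their safety signals differ on $[0,T]$ by at most
$$\varepsilon+2e^\lambda\rho+\eta\le Ck^{-3}e^{-\ell}.$$
For large $k$ this contradicts (10). ∎

The latent dynamics enter only through (11). The theorem thus also covers discrete-valued curves $z(\cdot)$ in $\mathbb R^k$, if $\gamma$ is taken to be the largest error of rollouts of length at most one and each such rollout map is $e^\lambda$-Lipschitz. Some bound on $z(0)$ is necessary. Without it, one coordinate could store the index of the initial state, a second could be a clock, and $\phi$ could be a lookup table.

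## IV. Attainable Margins

We now build designs that meet the lower bounds. The encoder stores filtered versions of the future safety signal. The filters are chosen so that the whole residual is a multiple of one scalar.

### A. An all-pass encoder

Call a continuous function $W$ on $R$ *flow-differentiable* if there is a continuous $\dot W$ on $R$ with $\frac{d}{dt}W(x(t))=\dot W(x(t))$ along every trajectory. Such functions can be turned into $C^1$ encoders. This is a standard fact (compare [18]), and we include a proof.

**Lemma 3 (Smoothing).** If $W$ is flow-differentiable and $\eta>0$, there is a smooth $\tilde W$ on $\mathbb R^{n_x}$ with $\|\tilde W-W\|\le\eta$ and $\|\partial\tilde W\,F-\dot W\|\le\eta$ on $R$.

*Proof.* Cut $F$ off away from $R$ so that it is globally Lipschitz, with flow $\Phi_t$. For $T>0$ choose a polynomial $W_1$ within $T^2$ of $W$ on $R$, and let $W_2=T^{-1}\int_0^TW_1\circ\Phi_t\,dt$. This function is locally Lipschitz. Its derivative along the flow, $\dot W_2=(W_1\circ\Phi_T-W_1)/T$, is continuous. As $T\to0$, $W_2\to W$ and $\dot W_2\to\dot W$ uniformly on $R$.

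Fix a small $T$. By Rademacher's theorem, $\partial W_2\,F=\dot W_2$ almost everywhere. Let $\chi_\epsilon$ be a mollifier of radius $\epsilon$. Since $\partial W_2$ is locally bounded and $F$ is Lipschitz,
$$\partial(W_2*\chi_\epsilon)\,F=\dot W_2*\chi_\epsilon+O(\epsilon)\quad\text{on }R.$$
Take $\tilde W=W_2*\chi_\epsilon$ with $\epsilon$ small. ∎

Choose complex numbers $\zeta_1,\dots,\zeta_n$ with $\operatorname{Re}\zeta_j\le0$. With $\mu_j=\lambda-\operatorname{Re}\zeta_j$, set
$$S_j=\lambda I+\begin{pmatrix}2\mu_j&|\lambda-\zeta_j|\\-|\lambda-\zeta_j|&0\end{pmatrix},\qquad b_j=\begin{pmatrix}2\sqrt{\mu_j}\\0\end{pmatrix}.$$
Stack the $b_j$ into $b\in\mathbb R^{2n}$. Let $S$ be block lower triangular, with diagonal blocks $S_j$ and with block $b_ib_j^\top$ in position $(i,j)$ for $i>j$. Then
$$S+S^\top=2\lambda I+bb^\top,\qquad\|b\|^2=4\sum_j\mu_j,\tag{12}$$
and in particular $\|e^{-St}\|\le e^{-\lambda t}$.

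The eigenvalues of $S$ are the numbers $2\lambda-\zeta_j$ and their conjugates. Those of $S-bb^\top=2\lambda I-S^\top$ are the $\zeta_j$ and their conjugates. By the matrix determinant lemma,
$$B(s):=1-b^\top(S-sI)^{-1}b=\prod_{j=1}^n\frac{s-\zeta_j}{s-2\lambda+\bar\zeta_j}\cdot\frac{s-\bar\zeta_j}{s-2\lambda+\zeta_j}.\tag{13}$$
Each pole is the mirror image of its zero in the line $\operatorname{Re}s=\lambda$. Every factor therefore has modulus at most $1$ for $\operatorname{Re}s\le\lambda$.

**Proposition 2 (Closure).** Let $\hat h$ be flow-differentiable with derivative $v$. Suppose $v\ge-\alpha\hat h$ and $|\hat h-h|\le d$ on $R$. For the trajectory with $x(0)=x$, define
$$w(x)=\int_0^\infty e^{-St}b\,v(x(t))\,dt,\qquad r(x)=v(x)-b^\top w(x).\tag{14}$$
For every $k\ge2n+1+n_0$ and $\eta>0$ there is a calibrated design of dimension $k$ and expansion rate $\lambda$ with
$$J\le3d+\frac{2\gamma_0}{\alpha}+\eta,\qquad\gamma_0:=\Bigl(1+\frac{\|b\|^2}{2\lambda}\Bigr)^{1/2}\sup_R|r|.$$
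Its latent model is affine. The matrix depends only on $k$, $\lambda$ and the $\zeta_j$, and has no eigenvalue with positive real part. If $\hat h=h$, then $\phi(z)=z_1$ and $\bar\phi=h$.

*Proof.* The integral converges uniformly on $R$, and $\dot w=Sw-bv=(S-bb^\top)w-br$. Put $\tilde w=w/\sqrt{2\lambda}$ and $z=(\hat h,\tilde w)$. Then
$$\dot z=Az+\begin{pmatrix}1\\-b/\sqrt{2\lambda}\end{pmatrix}r,\qquad A=\begin{pmatrix}0&\sqrt{2\lambda}\,b^\top\\0&S-bb^\top\end{pmatrix},$$
so $\|\dot z-Az\|\le\gamma_0$. By (12), every vector $z=(z_1,\tilde w)$ satisfies
$$z^\top Az=\sqrt{2\lambda}\,z_1b^\top\tilde w-\tfrac12(b^\top\tilde w)^2+\lambda\|\tilde w\|^2\le\lambda\|z\|^2.$$
The expansion rate is therefore $\lambda$. The eigenvalues of $A$ are $0$, $\zeta_j$ and $\bar\zeta_j$.

Let $\eta_1>0$, and smooth the coordinates by Lemma 3 with tolerance $\eta_1$. If $\hat h=h$, keep the first coordinate equal to $h$ and put $d_1=0$. Otherwise put $d_1=d+\eta_1$.

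Append the coordinates $z^0=\eta_1E_0(x)$ and set $\pi(z)=\pi_0(z^0/\eta_1)$. Pad $z$ and $A$ with zeros up to dimension $k$. On $R$ we now have
$$\|\dot z-Az\|\le\gamma_1,\qquad|z_1-h|\le d_1,\qquad\dot z_1+\alpha z_1\ge-(1+\alpha)\eta_1,$$
where $\gamma_1\to\gamma_0$ as $\eta_1\to0$.

With $e_1$ the first unit vector, define
$$\phi(z)=z_1-d_1,\qquad f_z(z,u)=g(z)=Az+\kappa e_1,\qquad\kappa=\gamma_1+\alpha d_1+(1+\alpha)\eta_1.$$
Then $\bar\phi\le h$ and $\langle\nabla\phi,g\rangle\ge\dot z_1-\gamma_1+\kappa\ge-\alpha\phi$, so the design is calibrated. It has $L=1$, $G\le2d_1$ and $\gamma\le\gamma_1+\kappa$. Taking $\eta_1$ small gives the bound. ∎

If $v(x(t))$ is replaced by $e^{st}$ in (14), with $\operatorname{Re}s<\lambda$, then $r$ becomes $B(s)$. It remains to make $B$ small on the exponentials that make up the safety signal.

### B. The analytic case

**Theorem 3 (Upper bound).** Let $\lambda>0$. For large $k$ there is a matrix $A\in\mathbb R^{k\times k}$, depending only on $k,\lambda,\tau,n_0$ and having no eigenvalue with positive real part, with the following property. Every loop in $\mathcal A_\tau$, of any state dimension, has a calibrated design of dimension $k$ and expansion rate $\lambda$ with $g(z)=Az+\text{const}$, $\phi(z)=z_1$, and
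$$\bar\phi=h,\qquad\bar D=G=0,\qquad\sigma_\gamma\le k^Ce^{-\ell_k}.$$

*Proof.* Let $m$ be large and take $\Omega$ and the nodes from (5). Put
$$\delta=1/\Omega,\qquad\Lambda_0=\Lambda(\delta)\le C\log\Omega,\qquad N=\lceil\tau\Omega\Lambda_0\rceil.$$
We may assume $\delta<\min\{\lambda,\tau\}/2$. Apply Proposition 2 with $\hat h=h$. For the $\zeta_j$, take $i\omega_1,\dots,i\omega_m$ together with $N$ copies of $-\Omega$.

*Step 1: the size of $B$.* We claim that
$$|B(s)|\le\min\bigl\{1,\ \Omega^Ce^{-\tau(\Omega-|s|)}\bigr\}\qquad\text{for }\operatorname{Re}s\le\delta.\tag{15}$$
Only $|s|\le\Omega$ needs proof. Write $s=-\rho+i\omega$ with $\rho\ge-\delta$, and let $\rho_+=\max\{\rho,0\}$. Factor $B=B_1B_2$, where $B_1$ carries the imaginary zeros. Since $|\rho|\le\rho+2\delta$,
$$-\log|B_1(s)|=\int_{|\rho|}^{\rho+2\lambda}\sum_lq_\beta(\omega-\omega_l)\,d\beta\ \ge\int_{\rho+2\delta}^{\rho+2\lambda}\sum_lq_\beta(\omega-\omega_l)\,d\beta.$$
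On the last interval $\beta\ge\delta$. There $\Lambda(\beta)\le\Lambda_0$, and the integral of $1/\beta$ is at most $\log(2\lambda\Omega)$. Using (7) and $\delta\Delta\le1$,
$$\begin{aligned}-\log|B_1(s)|&\ge\tau(1-\delta/\lambda)\Delta(\omega)-\tau\Lambda_0(\rho_++2\lambda)-\log(2\lambda\Omega)\\&\ge\tau(\Omega-|s|)-\tau\Lambda_0\rho_+-C\log\Omega.\end{aligned}$$
If $\rho\le0$, this and $|B_2|\le1$ prove (15). If $\rho>0$, then $|s-\Omega|\le2\Omega$ gives
$$|B_2(s)|\le\Bigl|\frac{s+\Omega}{s-\Omega}\Bigr|^{2N}=\Bigl(1-\frac{4\Omega\rho}{|s-\Omega|^2}\Bigr)^N\le e^{-N\rho/\Omega}\le e^{-\tau\Lambda_0\rho}.$$
This cancels the term in $\rho_+$, and (15) follows.

*Step 2: the signal as a superposition of exponentials.* Fix $x\in R$ and write $v(t)=\dot h(x(t))$. By (2), $|v^{(p)}|\le(p+1)!/\tau^{p+1}$. The Taylor series of $v$ therefore extend it holomorphically to the open $\tau$-neighborhood of $[0,\infty)$ in $\mathbb C$.

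Let $\Gamma$ be the positively oriented curve at distance $\tau_1=\tau-\delta$ from $[0,\infty)$. It consists of two horizontal rays and a left semicircle. Summing the Taylor series gives $|v|\le\tau/\delta^2$ on $\Gamma$. For $t\ge0$, Cauchy's formula gives
$$v(t)=\frac1{2\pi i}\int_\Gamma\frac{v(t')\,e^{\delta(t-t')}}{t'-t}\,dt',$$
where the exponential factor lets us close the contour on the right.

Let $\nu$ be the outward unit normal at $t'\in\Gamma$. Then $\operatorname{Re}\nu\le0$ and $\operatorname{Re}(\bar\nu t')=\tau_1$, so $\operatorname{Re}\bigl(\bar\nu(t'-t)\bigr)\ge\tau_1$. Substituting $1/(t'-t)=\bar\nu\int_0^\infty e^{-\beta\bar\nu(t'-t)}d\beta$, we obtain
$$v(t)=\frac1{2\pi i}\int_\Gamma\int_0^\infty v(t')\,\bar\nu\,e^{-st'}e^{st}\,d\beta\,dt',\qquad s=\delta+\beta\bar\nu.\tag{16}$$
Here $\operatorname{Re}s\le\delta$, $|s|\le\beta+\delta$ and $|e^{-st'}|=e^{-\delta\operatorname{Re}t'-\tau_1\beta}$.

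*Step 3: the residual.* Insert (16) into (14). Fubini's theorem applies because $\delta<\lambda$, and it replaces $e^{st}$ by $B(s)$. By (15) and $\delta\Omega=1$, for every $t'\in\Gamma$,
$$\int_0^\infty|B(s)|e^{-\tau_1\beta}d\beta\le\Omega^Ce^{-\tau(\Omega-\delta)}\int_0^\Omega e^{\delta\beta}d\beta+\frac{e^{-\tau_1\Omega}}{\tau_1}\le\Omega^Ce^{-\tau\Omega}.$$
Also $\int_\Gamma e^{-\delta\operatorname{Re}t'}|dt'|\le C\Omega$. Hence $\sup_R|r|\le\Omega^Ce^{-\tau\Omega}$. By (12), $\|b\|\le\Omega^C$, so
$$\gamma_0\le\Omega^Ce^{-\ell_{2m}}.$$

*Step 4: the dimension.* The design needs $2m+2N+1+n_0$ coordinates, and $N\le C\sqrt m\log m$. For a sufficiently large constant $C_1$, the choice $m=\lfloor(k-C_1\sqrt k\log k)/2\rfloor$ therefore fits in dimension $k$. It gives $\ell_{2m}\ge\ell_k-C\log k$. Proposition 2 with $d=0$ and $\eta=e^{-\ell_k}$ completes the proof. ∎

Let $J_k^\ast$ be the supremum, over loops in $\mathcal A_\tau$ with the given $\alpha$ and $n_0$, of the infimum of $J$ over designs of dimension $k$ and expansion rate $\lambda$.

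**Corollary 1 (Optimal latent dimension).** For $\lambda>0$,
$$\log(1/J_k^\ast)=\sqrt{2\pi\lambda\tau k}+O(\log k).$$
As $\varepsilon\to0$, the least $k$ with $J_k^\ast\le\varepsilon$ is
$$\frac{\log^2(1/\varepsilon)}{2\pi\lambda\tau}+O\bigl(\log(1/\varepsilon)\log\log(1/\varepsilon)\bigr).$$
Both statements remain true if designs are required to be calibrated, with an affine model, a linear barrier and zero defect.

*Proof.* Theorems 1 and 3 give the first formula for either class of designs. Padding with zero coordinates shows that $J_k^\ast$ is nonincreasing. Solving for $k$ gives the second formula. ∎

In the worst case, accepting a fiber defect or using a nonlinear latent model thus gains at most a polynomial factor. The matrix in Theorem 3 is also the same for all loops in the class. Small values of both margins therefore need not mean that the latent model has learned the plant, since that knowledge can reside in the encoder.

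### C. The Lipschitz case

A filter that switches between active and inactive constraints can destroy analyticity. Proposition 2 still applies after the safety signal is averaged.

**Proposition 3 (Lipschitz loops).** Let $\lambda>0$. For large $k$, every loop in $\mathcal L_\tau$ has a calibrated design of dimension $k$ and expansion rate $\lambda$ with $J\le C\log^2k/k$.

*Proof.* Put
$$n=\lfloor(k-1-n_0)/2\rfloor,\qquad N=\lceil4\log_2k\rceil,\qquad\zeta_j=ij\lambda/N,\qquad a=\frac{n\lambda}{2N}.$$
For large $k$ we have $a\ge N\lambda$. Let $p(t)=a^Nt^{N-1}e^{-at}/(N-1)!$, a probability density on $[0,\infty)$ with mean $N/a$. Define $\hat h(x)=\int_0^\infty p(t)h(x(t))\,dt$. Averaging (1) gives $v\ge-\alpha\hat h$, and
$$|\hat h-h|\le d:=N/(a\tau)\le C\log^2k/k.$$

By (14), $r(x)=\int_0^\infty K(t)\dot h(x(t))\,dt$ for a kernel $K$ with
$$\int_0^\infty K(t)e^{st}dt=B(s)P(s),\qquad P(s)=\Bigl(\frac{a}{a-s}\Bigr)^N,\qquad\operatorname{Re}s<\lambda.$$
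Consider $s=\lambda/2+i\omega$. If $|\omega|\le2a$, at least $N$ zeros of $B$ have imaginary part within $\lambda$ of $\omega$. Each contributes a factor of squared modulus at most $5/13$, so $|B|^2\le2^{-N}$. Moreover $|P|\le(1-\frac1{2N})^{-N}\le2$. If $|\omega|>2a$, then $|B|\le1$ and $|P|\le(a/|\omega|)^N$. Together,
$$\int_{\mathbb R}|BP|^2\,d\omega\le20a\,2^{-N}\le Ck^{-3}.$$
Plancherel's theorem gives $\|Ke^{\lambda t/2}\|_{L^2}\le Ck^{-3/2}$, and Cauchy–Schwarz gives $\|K\|_{L^1}\le Ck^{-3/2}$. Since $|\dot h|\le1/\tau$ and $\|b\|^2=4n\lambda$, we get $\gamma_0\le C/k$. Apply Proposition 2 with $\eta=1/k$. ∎

## V. Conclusion

For a fixed analytic loop and a latent model of expansion rate $\lambda>0$, the two transfer margins can be reduced together to $e^{-\sqrt{2\pi\lambda\tau k}}$, up to a polynomial factor and regardless of the state dimension. The constant in the exponent is optimal in the worst case. It remains optimal for encoders with memory and discontinuities whose normalized initial latent has norm at most $e^k$.

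The results have limits. As in [2], [3], the model error is measured along the closed loop. The construction certifies a given controller and does not predict the response to other inputs. It uses the true flow, recovers the input through a high gain, and does not bound the gradient of the encoder. The norm of the latent matrix grows with $k$, which a one-sided rate does not penalize. The lower bounds use plants that depend on $k$, and they constrain the margins of a certificate, not the existence of a safe controller. Two rates remain undetermined: for $\lambda=0$ we have only a lower bound, and for Lipschitz loops a factor $\log^2k$ separates the two bounds.
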